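# LOSS DISSIMILARITY IN FEDERATED LEARNING: A SHARP THRESHOLD FOR SAVING COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spread of the local loss values is cheap to measure, and the FedADM method proposes to set the aggregation frequency from it. We determine how much communication this measure can save. Suppose that $n$ smooth convex losses with average $F$ satisfy $\frac1n\sum_iF_i^2\le B^2F^2+H^2$ everywhere. We identify an explicit critical error $\Delta$, which is finite exactly when $(n-1)(B^2-1)<1$. One aggregation suffices for any error above $\Delta$. Reaching any fixed smaller fraction of $\Delta$ takes the same order of aggregations as having no similarity at all. The minimax error after $K$ aggregations is $\Theta(\min\{\Delta,LR^2/K^2\})$, where $L$ is the smoothness constant and $R$ bounds the norm of a minimizer. The lower bounds cover randomized algorithms with value, gradient and proximal oracles. For quadratic losses, we also find the exact optimal convergence factor per aggregation among span methods.

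## 1 INTRODUCTION

Local training saves communication when the learners resemble one another. Resemblance is usually measured through gradients or Hessians. FedADM (Anonymous, Definition 2) measures it through loss values, which costs one scalar per learner. That paper reads $B\approx1$ and $H\approx0$ as evidence of similar learners, and proposes to use this *loss dissimilarity* to schedule aggregations. Its convergence bound, however, rests on a separate gradient assumption and contains neither $B$ nor $H$. This leaves a basic question.

**Question 1** *How many aggregations can a bound on loss dissimilarity save, if the algorithm makes the best possible use of it?*

Our contributions are as follows:

- *A sharp threshold for convex losses*: We determine the minimax error up to an absolute constant, for every number of learners. When $\Delta$ is finite, the error has the finer form $\big(1/\Delta+\Theta(K^2/LR^2)\big)^{-1}$ for $K\ge2$, with constants depending only on $(n-1)(B^2-1)$. Thus the location of the threshold is exact (Theorem 1).
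- *Hard instances with nearly equal losses*: We construct losses whose values agree closely at every point, although no learner can advance far on its own. The main device is a common penalty that suppresses disagreement without revealing new directions (Lemmas 4.2 and 4.3).
- *An exact rate for quadratic losses*: Here a small $B$ helps at every accuracy. We find the optimal factor per aggregation (Theorem 2).

## 2 RELATED WORK

**Data Heterogeneity** FedProx (Li et al., 2020) and SCAFFOLD (Karimireddy et al., 2020) use inequalities of the same shape as ours, with gradients in place of values. Recent sharp analyses concern Hessian similarity (Patel et al., 2026; Wang, 2026) or interpolation (Novoselov et al., 2026). Convex functions that are close in mean square also arise in bandit optimization, where the bounds grow with the dimension (Lattimore, 2020; Bakhtiari et al., 2026). We know of no earlier characterization of round complexity under loss dissimilarity.

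**Aggregation** Our upper bounds combine known tools: Samuelson's (1968) inequality, Nesterov's (1983) acceleration, and the averaged inverse Hessian of DANE and GIANT (Shamir et al., 2014; Wang et al., 2018). The new content is that these simple procedures are optimal.

**Lower Bounds** The closest work is Arjevani & Shamir (2015), who divide the links of a chain between two groups of learners. Woodworth & Srebro (2016) handle randomized algorithms and proximal oracles through flat regions and random rotations. We use both ideas. Those results impose no bound on loss dissimilarity. We show that the order $LR^2/K^2$ persists under such a bound, and find exactly where it stops. We also borrow the uncertainty relation for anticommuting matrices (see Wehner & Winter, 2008), and the supremum over matrix products that Rota & Strang (1960) used to build norms.

## 3 FEDERATED OPTIMIZATION: MODEL

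There are $n\ge2$ learners with losses $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1n\sum_iF_i$.

### 3.1 ALGORITHMS

An algorithm runs for $K\ge1$ rounds and may be randomized. Within a round, each learner adaptively queries its own loss. A query $(w,\mu)$ with $\mu>0$ returns

$$F_i(w),\qquad \nabla F_i(w),\qquad \arg\min_z\Big\{F_i(z)+\frac\mu2\|z-w\|^2\Big\}.$$

The round ends with an *aggregation*, in which all information is shared. After the last aggregation, the algorithm outputs $\hat w$.

Each algorithm has an arbitrary finite budget $N$, independent of $d$. This budget bounds the number of queries per learner per round, and the norms of the query points and the output. The model allows adaptive proximal coefficients and adaptive numbers of local steps, as in FedADM.

### 3.2 DEFINITIONS

**Definition 1 (Loss Dissimilarity)** *The losses are $(B,H)$-dissimilar, where $B\ge1$ and $H\ge0$, if*

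$$\frac1n\sum_{i=1}^nF_i(w)^2\le B^2F(w)^2+H^2\qquad\text{for all }w.\tag{1}$$

FedADM evaluates this inequality only at aggregated models. Requiring it everywhere makes our lower bounds stronger.

For $z\in\mathbb R^n$ with mean $\bar z$, define the seminorm

$$[z]=\Big(\frac{n-1}{n}\sum_i(z_i-\bar z)^2\Big)^{1/2}.$$

It is a multiple of the standard deviation. Hence it does not increase when one 1-Lipschitz function is applied to every coordinate. It also satisfies

$$|z_i-\bar z|\le[z],\qquad [z]^2\le\frac{n-1}n\sum_iz_i^2,\tag{2}$$

where the first inequality is Samuelson's. Write $\mathbf F=(F_1,\dots,F_n)$, and suppose that $F^*=\min F\ge0$. Then (1) is equivalent to

$$[\mathbf F(w)]\le\omega\big(F(w)-F^*\big),\tag{3}$$

where

$$\omega(t)=\sqrt{\rho^2(F^*+t)^2+(n-1)H^2},\qquad \rho=\sqrt{(n-1)(B^2-1)}.$$

On $[0,\infty)$, the function $\omega$ is nondecreasing and $\rho$-Lipschitz. We assume throughout that $\omega(0)>0$. This excludes only the case $H=(B-1)F^*=0$.

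**Definition 2 (Critical Error)** *If $\rho\ge1$, let $\Delta=\infty$. If $\rho<1$, let $\Delta$ be the unique positive solution of $\omega(\Delta)=\Delta$:*

$$\Delta=\frac{\rho^2F^*+\sqrt{\rho^2(F^*)^2+(1-\rho^2)(n-1)H^2}}{1-\rho^2}.$$

For $B=1$ this gives $\Delta=\sqrt{n-1}\,H$. For $H=0$ and $\rho<1$ it gives $\Delta=\rho F^*/(1-\rho)$. In all cases, $\omega(t)\ge\min\{t,\Delta\}$.

## 4 THEORETICAL ANALYSIS

We first reduce the lower bounds to the construction of certain chains. We then build two chains, one for the order of the error and one for the exact threshold. A matching algorithm and the quadratic case follow.

### 4.1 CONVERGENCE ANALYSIS

**Assumption 1** *For given $n,B,H,F^*$ and $L,R>0$:*

1) *Each $F_i$ is convex and $L$-smooth.*
2) *$F$ attains its minimum value $F^*$ at a point $w^*$ with $\|w^*\|\le R$.*
3) *The losses are $(B,H)$-dissimilar.*

Define the minimax error

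$$\mathcal E_K=\inf_{\text{algorithms}}\ \sup_{d,\ \mathbf F}\ \mathbb E\big[F(\hat w)-F^*\big],$$

where $\mathbf F$ satisfies Assumption 1. The algorithm knows all the parameters.

**Definition 3 (Chain)** *Let $T=K+1$ and $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$. Given orthogonal projectors $P_{i,t}$ on $\mathbb R^m$, put*

$$\Pi_{i,t}x=(x_1,\dots,x_{t-1},P_{i,t}x_t,0,\dots,0),\qquad 1\le t\le K.$$

*Functions $\mathbf G=(G_1,\dots,G_n)$ form a chain if $G_i\circ\Pi_{i,t}\le G_i$ for all $i$ and $t\le K$. Their average is denoted by $G$.*

Informally, in round $t$ learner $i$ can discover only its own part of block $t$.

**Lemma 4.1** *Let $\mathbf G$ be a chain of nonnegative, convex, Lipschitz, $L$-smooth functions with a common zero of norm at most $R$. Suppose that $[\mathbf G]$ is bounded, that $[\mathbf G]\le\omega(G)$, and that $G(x)\ge\varepsilon$ whenever $x_T=0$. Then $\mathcal E_K\ge\varepsilon$.*

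The proof is in Appendix A. The difficulty in applying the lemma is that the losses must agree everywhere, even far from the minimizer. A common penalty can enforce this, but its gradient could disclose the hidden blocks. The next lemma removes that obstacle.

**Lemma 4.2** *Let $\mathcal S$ be the set of finite products of the $\Pi_{i,t}$, including the identity. Let $V_0\ge0$ be convex and $\Lambda$-Lipschitz, and suppose that it vanishes on the orbit $\mathcal Sx^*$ of a point $x^*$. For every $\eta>0$ there is a convex, $\Lambda$-Lipschitz, $\Lambda^2/(2\eta)$-smooth function $V$ with*

$$V\ge\max\{0,V_0-\eta\},\qquad V(x^*)=0,\qquad V\circ\Pi_{i,t}\le V\quad\text{for all }i,t.$$

The proof is in Appendix B. This penalty enters both of the following constructions.

**Lemma 4.3** *For all $n\ge2$, $K\ge1$ and $\eta>0$, there are two chains of nonnegative, convex, Lipschitz functions, each with a common zero of norm $\sqrt T$, such that:*

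1) *The first is $48T$-smooth, satisfies $[\mathbf G]\le\min\{9,G\}$, and has $G(x)\ge1/4$ whenever $x_T=0$.*
2) *The second is $(740T/\eta)$-smooth, satisfies $[\mathbf G]\le\min\{1,G+14\eta\}$, and has $G(x)\ge1-12\eta$ whenever $x_T=0$.*

The proof is in Appendix C. None of the constants depends on $n$. In the second chain, the unavoidable error approaches the largest value of $[\mathbf G]$ as $\eta\to0$. This is what makes the threshold exact.

**Theorem 1 (Minimax Error under Loss Dissimilarity)** *For every $K\ge1$,*

$$\frac1{192}\min\Big\{\Delta,\frac{LR^2}{(K+1)^2}\Big\}\le\mathcal E_K\le\Big(\frac1\Delta+\frac{(K-1)^2}{8LR^2}\Big)^{-1}.\tag{4}$$

*If $\rho<1$, then also*

$$\mathcal E_K\ge\Big(\frac1\Delta+\frac{10^5(K+1)^2}{(1-\rho)LR^2}\Big)^{-1}.\tag{5}$$

The proof is in Appendix D. Returning the origin gives $\mathcal E_K\le LR^2/2$. Together with (4), this shows that $\mathcal E_K=\Theta(\min\{\Delta,LR^2/K^2\})$ with absolute constants.

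If $B^2\ge n/(n-1)$, loss dissimilarity therefore saves at most a constant factor over accelerated gradient descent. For fixed $\rho<1$, one aggregation suffices for every error $\varepsilon>\Delta$, and the number needed for $\varepsilon<\Delta$ is

$$\Theta\Big(1+\sqrt{LR^2\big(1/\varepsilon-1/\Delta\big)}\Big).$$

In particular, $\mathcal E_K\to\Delta$ as $LR^2\to\infty$ for every fixed $K$. No fixed number of aggregations improves on the first one uniformly in $LR^2$.

### 4.2 AN OPTIMAL ALGORITHM

The upper bound is attained, as $\tau\to\infty$, by one long local phase followed by an aggregation after every gradient evaluation. The local phase enforces FedADM's parameter dissimilarity constraint with tolerance $R$.

**Algorithm 1** Select, then accelerate

1. Each learner takes $\tau$ projected gradient steps of size $1/L$ on $\{\|w\|\le R\}$, starting at $0$. It sends the result $w_i$ and the value $F_i(w_i)$.
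2. Choose $j$ minimizing $F_j(w_j)$, and set $x_0=z_0=w_j$. If $K=1$, return $x_0$.
3. If $\rho<1$, put $\Delta_\tau=\Delta+\frac{LR^2}{2\tau(1-\rho)}$ and $A_0=\frac{16LR^4}{(K-1)^2\Delta_\tau^2}$. Otherwise put $A_0=0$.
4. For $k=0,\dots,K-2$, let $\alpha_k>0$ solve $L\alpha_k^2=A_k+\alpha_k=:A_{k+1}$. Use one aggregation to compute $g_k=\nabla F(y_k)$, where

$$y_k=\frac{A_kx_k+\alpha_kz_k}{A_{k+1}},\qquad x_{k+1}=y_k-\frac{g_k}L,\qquad z_{k+1}=z_k-\alpha_kg_k.$$

5. Return $x_{K-1}$.

### 4.3 QUADRATIC LOSSES

The values of a quadratic at distant points determine its curvature, so (1) carries more information in this case. We use a span model in the style of Arjevani & Shamir (2015).

Let $\mathcal V_0=\{0\}$. Let $\mathcal W_{i,k}$ be the smallest subspace that contains $\mathcal V_{k-1}$ and is mapped into itself by $\nabla F_i$. Put $\mathcal V_k=\sum_i\mathcal W_{i,k}$. The space $\mathcal W_{i,k}$ is invariant under the local Hessian, so it accommodates any number of local gradient, proximal and Newton steps. Define

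$$\mathcal Q_K=\sup\ \min_{w\in\mathcal V_K}\frac{F(w)-F^*}{F(0)-F^*}.$$

The supremum is over all dimensions and all $(B,H)$-dissimilar quadratics with $I\preceq\nabla^2F_i\preceq\kappa I$ and $\min F=F^*<F(0)$.

**Theorem 2 (Exact Rate for Quadratic Losses)** *Let $B>1$ and $\kappa>1$, and put*

$$\bar\rho=\min\Big\{\rho,\frac{\kappa-1}{\kappa+1}\Big\},\qquad r=\frac{1-\sqrt{1-\bar\rho^2}}{1+\sqrt{1-\bar\rho^2}}.$$

*For every $K\ge1$,*

$$\frac{1-\bar\rho}{1+\bar\rho}\,r^K\le\mathcal Q_K\le4r^{K-1}.$$

*The upper bound needs only one uploaded vector per learner per aggregation.*

The proof is in Appendix E. Loss dissimilarity improves the classical Chebyshev factor exactly when $\rho<(\kappa-1)/(\kappa+1)$. A linear rate independent of $\kappa$ exists exactly when $\rho<1$.

## 5 NUMERICAL VALUES

No experiments were run. The table evaluates the formulas at $B=1.01$, $H=0$ and $F^*>0$, for learner counts used in the FedADM experiments.

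| $n$ | Critical $B=\sqrt{n/(n-1)}$ | $\rho$ | Loss ratio $(F^*+\Delta)/F^*$ | Factor $r$ as $\kappa\to\infty$ |
|---|---|---|---|---|
| 5 | 1.1180 | 0.284 | 1.40 | 0.021 |
| 20 | 1.0260 | 0.618 | 2.62 | 0.120 |
| 50 | 1.0102 | 0.992 | 132 | 0.781 |
| 100 | 1.0050 | 1.411 | $\infty$ | 1 |

The same value of $B$ gives a strong guarantee for five learners and no improvement in the worst-case rate for one hundred.

## 6 CONCLUSION

For smooth convex losses, loss dissimilarity provides a starting point of error $\Delta$ and no further improvement in the order of convergence. For quadratic losses, it can improve the linear rate. Both benefits require $B^2-1<1/(n-1)$.

These are worst-case results in high dimension, and they do not determine the complexity at fixed $d$. We also leave open whether the factor $1/(1-\rho)$ in (5) is necessary, and whether Theorem 2 extends beyond span methods.

## REFERENCES

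Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under double-blind review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

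K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association*, 63, 1968.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

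S. Wehner and A. Winter. Higher entropic uncertainty relations for anti-commuting observables. *Journal of Mathematical Physics*, 49, 2008.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A PROOF OF LEMMA 4.1

Fix an algorithm with budget $N$, and numbers $\theta\in(0,1)$ and $\delta>0$. Let $\Lambda$ be a common Lipschitz constant of the $G_i$, and let $x^*$ be their common zero.

**Step 1: Flattening.** Set $\Pi_{i,0}=0$ and $\Pi_{i,T}=I$. The ranges of the $\Pi_{i,t}$ increase with $t$. Define

$$\mathcal C_i=\{c:\|(\Pi_{i,t}-\Pi_{i,t-1})c\|\le2\delta\text{ for }1\le t\le T\},\qquad \tilde G_i(x)=\min_{c\in\mathcal C_i}G_i(x-c).$$

The function $\tilde G_i$ is convex and nonnegative, and it vanishes at $x^*$. Its conjugate is the conjugate of $G_i$ plus a support function, and so is $1/L$-strongly convex. Thus $\tilde G_i$ is $L$-smooth. Moreover, $0\le G_i-\tilde G_i\le\delta':=2\Lambda\delta\sqrt T$.

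For $\Pi=\Pi_{i,t}$, we claim that

$$\tilde G_i(\Pi x)\le\tilde G_i(x),\quad\text{with equality if }\|x-\Pi x\|\le2\delta.\tag{6}$$

The inequality follows from the chain property and $\Pi\mathcal C_i\subseteq\mathcal C_i$. For equality, let $c$ attain $\tilde G_i(\Pi x)$. Then $c'=\Pi c+x-\Pi x$ belongs to $\mathcal C_i$, and

$$G_i(x-c')=G_i\big(\Pi(\Pi x-c)\big)\le G_i(\Pi x-c).$$

**Step 2: Admissibility.** By (2) and the Lipschitz property of $\omega$,

$$[\tilde{\mathbf G}]\le\omega(\tilde G)+(\rho+\sqrt n)\delta'.$$

The left side is bounded uniformly in $x$ and $\delta\le1$. Hence $[\tilde{\mathbf G}]^2\le\omega(\tilde G)^2+O(\delta)$ uniformly in $x$. Expanding the squares shows that

$$\omega(\theta t)^2\ge\theta^2\omega(t)^2+(1-\theta^2)\omega(0)^2\qquad(t\ge0).$$

Since $\omega(0)>0$, we obtain $[\theta\tilde{\mathbf G}]\le\omega(\theta\tilde G)$ for small $\delta$. Therefore, for every $U\in\mathbb R^{d\times mT}$ with orthonormal columns, the losses

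$$F_i(w)=F^*+\theta\tilde G_i(U^\top w)$$

satisfy Assumption 1. Draw $U$ uniformly at random.

**Step 3: Hiding the blocks.** Consider an auxiliary run in which learner $i$, in round $k$, receives its answers from

$$F_{i,k}(w)=F^*+\theta\tilde G_i(\Pi_{i,k}U^\top w).$$

Call a query *good* if $\|(I-\Pi_{i,k})U^\top w\|\le\delta$. By (6), $F_{i,k}$ and $F_i$ agree near a good query, so their values and gradients there agree.

Their proximal points agree as well. The proximal point $w^+$ of $F_{i,k}$ has $w^+-w\in\operatorname{range}(U\Pi_{i,k})$. Thus $w^+$ is also good, and $F_i(w^+)=F_{i,k}(w^+)$. Since $F_i\ge F_{i,k}$ everywhere, $w^+$ solves the proximal problem for $F_i$.

In the auxiliary run, the queries of learner $i$ in round $k$ depend only on the random seed and on $U\Pi_{i,k}$. This is because earlier rounds involve only the first $k-1$ blocks. Condition on these data. For a unit vector $b\in\ker\Pi_{i,k}$, the vector $Ub$ is uniform on the unit sphere of a subspace of dimension at least $d-mT$. So every query satisfies

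$$\mathbb E\|(I-\Pi_{i,k})U^\top w\|^2\le\frac{N^2mT}{d-mT}.$$

The output depends only on the seed and the first $K$ blocks of $U$. The same bound therefore holds for the last block of $U^\top\hat w$.

By Markov's inequality and a union bound, with probability tending to one as $d\to\infty$, all queries are good and this last block has norm at most $\delta$. On that event the true and auxiliary runs coincide, and

$$F(\hat w)-F^*\ge\theta(\varepsilon-\Lambda\delta-\delta').$$

The error is always nonnegative, and its supremum over $U$ is at least its average over $U$. Let $d\to\infty$, then $\delta\to0$, then $\theta\to1$. ∎

## B PROOF OF LEMMA 4.2

Put $V_1(x)=\sup_{S\in\mathcal S}V_0(Sx)$. Every $S\in\mathcal S$ is linear with norm at most one, so $V_1$ is finite, convex and $\Lambda$-Lipschitz. Also $V_1\ge V_0$ and $V_1(x^*)=0$. Since $\mathcal S\Pi_{i,t}\subseteq\mathcal S$, we have $V_1\circ\Pi_{i,t}\le V_1$.

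Take the Moreau envelope

$$V(x)=\min_y\Big\{V_1(y)+\frac{\Lambda^2}{4\eta}\|x-y\|^2\Big\}.$$

It is nonnegative, convex, $\Lambda$-Lipschitz and $\Lambda^2/(2\eta)$-smooth, and $V_1-\eta\le V\le V_1$. If $y$ attains $V(x)$, the candidate $\Pi_{i,t}y$ shows that $V(\Pi_{i,t}x)\le V(x)$. ∎

## C PROOF OF LEMMA 4.3

### C.1 COMMON SETUP

Let $u_1,\dots,u_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex centered at the origin. They satisfy

$$\sum_iu_i=0,\qquad\langle u_i,u_j\rangle=-\frac1{n-1}\ \ (i\ne j),\qquad\frac{n-1}n\sum_i\langle u_i,y\rangle^2=\|y\|^2.\tag{7}$$

Let $\phi_\gamma(s)$ equal $0$ for $s\le0$, $s^2/(2\gamma)$ for $0\le s\le\gamma$, and $s-\gamma/2$ for $s\ge\gamma$. This function is convex, nondecreasing, 1-Lipschitz and $1/\gamma$-smooth. It satisfies $s-\gamma/2\le\phi_\gamma(s)\le s_+$.

Both constructions fix a unit vector $v\in\mathbb R^m$ and use the notation

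$$x_0=v,\qquad x_{T+1}=0,\qquad p_t=x_{t-1}-x_t,\qquad x^*=(v,\dots,v).$$

The linear part of $x\mapsto(p_t)_t$ has norm at most 2. Every point of $\mathcal Sx^*$ other than $x^*$ has the form

$$(v,\dots,v,z,0,\dots,0),\qquad z=P_{i_\ell,t}\cdots P_{i_1,t}v,\quad \ell\ge1,\tag{8}$$

with $z$ in a position $t\le K$.

In both constructions $P_{i,t+1}P_{i,t}=0$. We start from a sum $f_i$ of $T$ nonnegative terms, where term $t$ depends only on $P_{i,t}p_t$ and vanishes when that vector is zero. Applying $\Pi_{i,t}$ preserves the first $t$ terms and makes the others zero. Hence $(f_i)$ is a chain.

We then set $G_i=\Psi(f_i,V)$, where $V$ comes from Lemma 4.2. The function $\Psi$ is convex, nondecreasing in both arguments, and zero at $(0,0)$. So $\mathbf G$ is a chain of nonnegative convex functions that vanish at $x^*$.

### C.2 THE FIRST CHAIN

Let $\Gamma_1,\dots,\Gamma_{n-1}$ be real symmetric matrices that anticommute and square to $I$. For example, take

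$$\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(n-1-j)},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

The matrix $\Gamma(y)=\sum_jy_j\Gamma_j$ satisfies $\Gamma(y)^2=\|y\|^2I$. With $\gamma=1/(2T)$, define

$$P_{i,t}=\tfrac12\big(I+(-1)^t\Gamma(u_i)\big),\qquad f_i(x)=\sum_{t=1}^T\phi_\gamma(\|P_{i,t}p_t\|).\tag{9}$$

Each $f_i$ is convex, $2\sqrt T$-Lipschitz and $8T$-smooth. Write $f$ for their average.

**Relative agreement.** Fix $p\ne0$ and let $b_j=p^\top\Gamma_jp$. Then $\|b\|^2=p^\top\Gamma(b)p\le\|b\|\|p\|^2$. By (7), the numbers

$$z_i=\|P_{i,t}p\|^2=\tfrac12\big(\|p\|^2+(-1)^t\langle u_i,b\rangle\big)$$

satisfy $[z]=\|b\|/2\le\bar z$.

The function $h(s)=\phi_\gamma(\sqrt s)$ is concave and increasing, with $h(0)=0$. Put $k=\overline{h(z)}/\bar z>0$. There is $s_0\ge0$ such that $h(s)-ks$ is nonnegative on $[0,s_0]$ and nonpositive afterwards. Since $\sum_i(h(z_i)-kz_i)=0$,

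$$\sum_i\big(h(z_i)^2-k^2z_i^2\big)=\sum_i\big(h(z_i)-kz_i\big)\big(h(z_i)+kz_i-h(s_0)-ks_0\big)\le0.$$

The vectors $h(z)$ and $kz$ have equal means, so $[h(z)]\le k[z]\le\overline{h(z)}$. Summing over $t$ gives $[\mathbf f]\le f$.

**The penalty.** By (8), the function $V_0=(\sum_{t\le T}\|p_t\|-3)_+$ vanishes on $\mathcal Sx^*$. Apply Lemma 4.2 with $\Lambda=2\sqrt T$ and $\eta=1$, and set

$$G_i=f_i+\phi_1(2V-f_i).$$

Its smoothness constant is at most $8T+2\cdot2T+(6\sqrt T)^2=48T$.

At a fixed $x$, every $G_i$ is the same 1-Lipschitz function of $f_i$. Thus $[\mathbf G]\le[\mathbf f]\le f\le G$. Also $f_i\le\sum_{t\le T}\|p_t\|\le V+4$. If $V\le5$, then $[\mathbf G]\le f\le9$. If $V\ge5$, every $G_i$ equals $2V-\frac12$, so $[\mathbf G]=0$.

Finally, $\frac1n\sum_iP_{i,t}=I/2$ and $\|P_{i,t}p_t\|\ge\langle v,P_{i,t}p_t\rangle$. When $x_T=0$, this gives

$$G\ge f\ge\frac12\sum_{t\le T}\langle v,p_t\rangle-\frac{T\gamma}2=\frac14.$$

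### C.3 THE SECOND CHAIN

Work in $\mathbb R^m=\mathbb R\times\mathbb R^{n-1}$, with

$$v=(1,0),\qquad a_{i,t}=(1,(-1)^tu_i),\qquad P_{i,t}=\tfrac12a_{i,t}a_{i,t}^\top.$$

Put $\chi=n/(n-1)\in(1,2]$. By (7), $\langle a_{i,t},a_{j,t+1}\rangle$ equals $0$ if $i=j$ and $\chi$ otherwise. With $\gamma=2\eta/T$, let

$$f_i(x)=\sum_{t=1}^T\phi_\gamma(\langle a_{i,t},p_t\rangle).$$

For fixed $i$, the gradients of these $T$ affine arguments are orthogonal and have norm at most 2. So $f_i$ is $2\sqrt T$-Lipschitz and $(2T/\eta)$-smooth.

**The penalty.** Let $\mathcal K_t$ be the convex cone generated by $a_{1,t+1},\dots,a_{n,t+1}$. It contains $v$. Set

$$V_0(x)=\sum_{t=1}^{T+1}\operatorname{dist}(p_t,\mathcal K_t).$$

We have $P_{i,t}v=a_{i,t}/2$ and $P_{j,t}a_{i,t}=\frac12(1+\langle u_i,u_j\rangle)a_{j,t}$. Hence in (8), $z=\alpha a_{i,t}$ for some $i$ and some $\alpha\in[0,\frac12]$. The only increments that can be nonzero are

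$$p_t=(1-2\alpha)v+\alpha a_{i,t+1}\in\mathcal K_t,\qquad p_{t+1}=\alpha a_{i,t+2}\in\mathcal K_{t+1}.$$

At $x^*$, the only nonzero increment is $p_{T+1}=v$. Thus $V_0$ vanishes on $\mathcal Sx^*$.

Apply Lemma 4.2 with $\Lambda=\sqrt{6T}\ge2\sqrt{T+1}$, and define

$$G_i=\phi_\eta(f_i-10V-10\eta)+12V.$$

Its smoothness constant is at most $\big((2+10\sqrt6)^2+2+12\cdot3\big)T/\eta\le740T/\eta$. The lower bound on $\phi$ and the identity $\frac1n\sum_ia_{i,t}=v$ give

$$G\ge\sum_{t\le T}\langle v,p_t\rangle+2V-12\eta.\tag{10}$$

In particular, $G\ge1-12\eta$ when $x_T=0$.

**Decomposing the disagreement.** Fix $x$ and put $\nu=V(x)+\eta\ge V_0(x)$. Projecting $p_t$ onto $\mathcal K_t$, write

$$p_t=\sum_jc_{t,j}a_{j,t+1}+(s_t,y_t),\qquad c_{t,j}\ge0,\qquad\sum_{t=1}^{T+1}\|(s_t,y_t)\|\le\nu.$$

Let $S=\sum_{t\le T}\sum_jc_{t,j}$. Comparing first coordinates, and using $\sum_{t\le T+1}p_t=v$, gives

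$$S\le1+\nu,\qquad\sum_{t\le T}\langle v,p_t\rangle\ge S-\nu.\tag{11}$$

With $b_t=\chi\sum_jc_{t,j}+s_t$, we have

$$\langle a_{i,t},p_t\rangle=b_t-\chi c_{t,i}+(-1)^t\langle u_i,y_t\rangle.$$

Define $g_0=\sum_{t\le T}\phi_\gamma(b_t)$ and $g_i=\sum_{t\le T}\phi_\gamma(b_t-\chi c_{t,i})$. Then

$$0\le g_0-g_i\le\chi\sum_{t\le T}c_{t,i},\qquad g_0\le\chi(1+2\nu),\qquad|f_i-g_i|\le\sum_{t\le T}|\langle u_i,y_t\rangle|.\tag{12}$$

By (7) and Minkowski's inequality, $\frac{n-1}n\sum_i(f_i-g_i)^2\le\nu^2$.

Put $D_i=\phi_\eta(g_0-10\nu)-\phi_\eta(g_i-10\nu)\ge0$. Since $\phi_\eta$ is 1-Lipschitz, (2) yields

$$[\mathbf G]\le[\mathbf D]+\nu.\tag{13}$$

Let $M=\max_iD_i$ and $\Sigma=\sum_iD_i$. By (12) and $\chi\le2$,

$$M\le\Sigma\le\chi S,\qquad M\le(g_0-10\nu)_+\le\chi(1-3\nu)_+.$$

Using $\sum_iD_i^2\le M\Sigma\le\Sigma^2$, we obtain

$$[\mathbf D]^2=\frac1\chi\Big(\sum_iD_i^2-\frac{\Sigma^2}n\Big)\le\frac{M\Sigma}{\chi^2}.\tag{14}$$

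**The two bounds.** Equations (13) and (14) give $[\mathbf G]\le S+\nu$. Equations (10) and (11) give $G\ge S+\nu-14\eta$. Therefore $[\mathbf G]\le G+14\eta$.

To prove $[\mathbf G]\le1$, distinguish three cases.

- If $\nu\le\frac13$, then $[\mathbf D]\le\sqrt{(1-3\nu)(1+\nu)}\le1-\nu$, and (13) applies.
- If $\frac13\le\nu\le1$, then $\mathbf D=0$, and (13) applies again.
- If $\nu\ge1$, then $f_i\le g_0+\nu\le2+5\nu\le10\nu$. So every $G_i$ equals $12V$. ∎

## D PROOF OF THEOREM 1

**Upper bound.** The standard projected gradient guarantee gives

$$F_i(w_i)\le\min_{\|w\|\le R}F_i(w)+\delta,\qquad\delta=\frac{LR^2}{2\tau}.$$

Averaging over $i$ shows that the selected learner has $F_j(w_j)\le F^*+\delta$. By (2) and (3), the error $t=F(w_j)-F^*$ satisfies $t\le\omega(t)+\delta$. If $\rho<1$ and $t\ge\Delta$, then $t-\omega(t)\ge(1-\rho)(t-\Delta)$. Hence $t\le\Delta_\tau$ whenever $\rho<1$.

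In the accelerated phase, smoothness and then convexity give

$$\begin{aligned}A_{k+1}F(x_{k+1})&\le A_{k+1}F(y_k)-\tfrac12\alpha_k^2\|g_k\|^2\\&\le A_kF(x_k)+\alpha_kF^*+\alpha_k\langle g_k,z_k-w^*\rangle-\tfrac12\alpha_k^2\|g_k\|^2.\end{aligned}$$

Thus $A_k(F(x_k)-F^*)+\frac12\|z_k-w^*\|^2$ is nonincreasing. Moreover, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt L)$ and $\|z_0-w^*\|\le2R$. For $K\ge2$ and $\rho<1$, it follows that

$$F(x_{K-1})-F^*\le\frac{A_0\Delta_\tau+2R^2}{\big(\sqrt{A_0}+\frac{K-1}{2\sqrt L}\big)^2}=\Big(\frac1{\Delta_\tau}+\frac{(K-1)^2}{8LR^2}\Big)^{-1}.$$

For $\rho\ge1$, the choice $A_0=0$ gives $8LR^2/(K-1)^2$. All query norms are bounded independently of $d$, because $\|\nabla F(w)\|\le L(\|w\|+R)$. Letting $\tau\to\infty$ proves the upper bound.

**Lower bound in (4).** Rescale the first chain to $\lambda G_i(\sqrt T\,x/R)$, where

$$\lambda=\min\Big\{\frac\Delta9,\frac{LR^2}{48T^2}\Big\}.$$

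The new functions are $L$-smooth and have a common zero of norm $R$. At a point where their average is $t$, their seminorm is at most $\min\{t,9\lambda\}\le\omega(t)$. Lemma 4.1 gives $\mathcal E_K\ge\lambda/4$.

**Lower bound (5).** Rescale the second chain in the same way, now with

$$\sigma=\frac{740T^2}{LR^2},\qquad\frac1\lambda=\frac1\Delta+\frac{14\sigma}{1-\rho},\qquad\eta=\sigma\lambda.$$

The new functions are $L$-smooth, and $14\eta\le1$. We must check that

$$\min\{\lambda,t+14\eta\lambda\}\le\omega(t)\qquad\text{for all }t\ge0.$$

Since $\omega$ is nondecreasing and 1-Lipschitz, it suffices to check this at $t_0=\lambda(1-14\eta)\in[0,\Delta]$. The definition of $\lambda$ gives

$$(1-\rho)(\Delta-\lambda)=14\sigma\lambda\Delta\ge14\eta\lambda.$$

Consequently,

$$\omega(t_0)\ge\Delta-\rho(\Delta-t_0)=\lambda+(1-\rho)(\Delta-\lambda)-14\rho\eta\lambda\ge\lambda.$$

Lemma 4.1 now gives $\mathcal E_K\ge\lambda(1-12\eta)$. Since $12\eta\le6/7$,

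$$\frac1{\mathcal E_K}\le\frac1\lambda+\frac{12\sigma}{1-12\eta}\le\frac1\Delta+\frac{98\sigma}{1-\rho}.$$

Finally, $98\cdot740<10^5$. ∎

## E PROOF OF THEOREM 2

**Upper bound.** We use the classical Chebyshev bound. For a quadratic whose preconditioned Hessian has spectrum in a known interval $[a,ca]$, $j$ Chebyshev steps multiply the error by at most

$$4\Big(\frac{\sqrt c-1}{\sqrt c+1}\Big)^{2j}.$$

Without preconditioning, a step costs one aggregation. This settles the case $\bar\rho=(\kappa-1)/(\kappa+1)$.

Suppose now that $\bar\rho=\rho$. Let $A_i=\nabla^2F_i$ and $A=\nabla^2F$. Letting $\|w\|\to\infty$ along rays in (2) and (3) shows that

$$E_i=A^{-1/2}A_iA^{-1/2}-I$$

has norm at most $\rho$. Also $\sum_iE_i=0$. For $|s|\le\rho$,

$$1-s\le\frac1{1+s}\le\frac{1-s}{1-\rho^2}.$$

Hence $M=\frac1n\sum_iA_i^{-1}$ satisfies $A^{-1}\preceq M\preceq A^{-1}/(1-\rho^2)$.

If $w\in\mathcal V_k$, then $\nabla F(w)\in\mathcal V_{k+1}$ and $M\nabla F(w)\in\mathcal V_{k+2}$. Each of these two aggregations uses one vector per learner. So $\lfloor K/2\rfloor$ preconditioned steps, with $c=1/(1-\rho^2)$, give

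$$\mathcal Q_K\le4r^{2\lfloor K/2\rfloor}\le4r^{K-1}.$$

**Lower bound.** Fix $0<\rho'<\bar\rho$, and put $\kappa'=(1+\rho')/(1-\rho')<\kappa$. Use the projectors in (9), now with any number $T>K$ of blocks and a small fixed vector $x_0\ne0$. Define

$$G_i(x)=\frac12\sum_{t=0}^T\|x_t\|^2+\frac{\kappa'-1}4\sum_{t=1}^T\|P_{i,t}p_t\|^2.$$

For a unit vector $y$, put $P_{y,t}=\frac12(I+(-1)^t\Gamma(y))$ and $\alpha(y)=\sum_{t\le T}\|P_{y,t}p_t\|^2$. Since $P_{y,t}+P_{y,t+1}=I$,

$$\alpha(y)\le2\sum_{t=1}^T\big(\|P_{y,t}x_{t-1}\|^2+\|P_{y,t}x_t\|^2\big)\le2\sum_{t=0}^T\|x_t\|^2.\tag{15}$$

Applied with $x_0=0$, this inequality gives $I\preceq\nabla^2G_i\preceq\kappa'I$.

We can write $G_i-G=\langle u_i,b\rangle$, where $b$ is defined by

$$\langle y,b\rangle=\frac{\kappa'-1}8\sum_{t\le T}(-1)^tp_t^\top\Gamma(y)p_t.$$

For unit $y$ we have $(-1)^t\Gamma(y)\preceq P_{y,t}$, so $\langle y,b\rangle\le\frac{\kappa'-1}8\alpha(y)$. On the other hand, (15) gives

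$$G=\frac12\sum_{t=0}^T\|x_t\|^2+\frac{\kappa'-1}8\sum_{t\le T}\|p_t\|^2\ge\frac{\kappa'+1}8\alpha(y).$$

Maximizing over $y$ and using (7) yields $[\mathbf G]=\|b\|\le\rho'G$.

Set $F_i=F^*+G_i-\min G$. We have

$$\omega(t)\ge\max\{\rho t,\omega(0)\}\ge\rho't+(1-\rho'/\rho)\,\omega(0).$$

Since $\min G\to0$ as $x_0\to0$, condition (3) holds once $x_0$ is small enough.

As in Appendix C.1, $F_i\circ\Pi_{i,k}\le F_i$. At a point in the range of $\Pi_{i,k}$, the gradient of $F_i$ is therefore orthogonal to $\ker\Pi_{i,k}$. By induction, $\mathcal V_K$ lies in the first $K$ blocks.

The minimizer of $G$ solves $x_{t-1}+x_{t+1}=2x_t/\rho'$ for $1\le t\le T$, with the boundary condition $x_{T+1}=x_T$. Thus

$$x_t^*=\frac{q^t+q^{2T+1-t}}{1+q^{2T+1}}\,x_0,\qquad q=\frac{1-\sqrt{1-\rho'^2}}{\rho'}.$$

The Hessian bounds now imply

$$\mathcal Q_K\ge\frac1{\kappa'}\cdot\frac{\sum_{t=K+1}^T\|x_t^*\|^2}{\sum_{t=1}^T\|x_t^*\|^2}.$$

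As $T\to\infty$, the right side tends to $q^{2K}/\kappa'$. As $\rho'\uparrow\bar\rho$, we have $q^2\to r$ and $1/\kappa'\to(1-\bar\rho)/(1+\bar\rho)$. ∎
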